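# The Price of Replicates: Nearly Tight Bounds for Marginal MAP on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating the summed variables $K$ times turns marginal MAP into a summation problem, at the cost of an error of order $1/K$ per variable in the log value. We ask how far this trade-off can be improved for binary pairwise models on grids with couplings at most $\beta$ in absolute value. For error $\varepsilon$ per variable, pure maximization and pure summation take time $\exp(O(1/\varepsilon))$, while replication solves marginal MAP in time $\exp(O(1/\varepsilon^2))$, up to factors polynomial in the input size. We show that the need for the square is decided by Onsager's critical coupling $\beta_c=\frac12\ln(1+\sqrt2)$. For every $\beta>\beta_c$, under the randomized Exponential Time Hypothesis, no algorithm improves the exponent $1/\varepsilon^2$ by more than a polylogarithmic factor in the worst case. This holds even if its bounds are only probabilistic and internal summations are free. For every $\beta\le\beta_c$, including the critical point, we give a deterministic polynomial-space search with exponent $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$.

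## 1 INTRODUCTION

Marginal MAP (MMAP) maximizes over some variables of a graphical model after summing out the others. Lou, Dechter and Ihler [2018] bound its optimum through an augmented model, due to Doucet *et al.* [2002], that contains $K$ copies of the summed variables. The $K$-th root of the augmented partition function determines the optimum within a factor $|\mathcal X_{\rm M}|^{1/K}$, where $\mathcal X_{\rm M}$ is the MAP space. Their algorithm, mixed dynamic importance sampling (MDIS), combines search and sampling to bound this partition function with high probability. Its search tree does not need to distinguish the copies, so one may hope that the accuracy gained from replicates is cheap.

Grids, which feature in their experiments, are a natural place to test this hope. If interactions are bounded, cutting a grid into blocks of side $O(1/\varepsilon)$ changes log values by at most $\varepsilon$ per variable. This idea of Baker [1994] gives approximation schemes for planar ground states [Bansal *et al.*, 2009] and log partition functions [Goldberg *et al.*, 2015], with cost exponential in the *side* of a block. Combined with $K\approx1/\varepsilon$ replicates, it gives a scheme for MMAP with cost exponential in the *area* of a block.

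Existing hardness results do not tell us whether area is the right measure. Park and Darwiche [2004] and de Campos [2011] study MMAP on trees and polytrees, and Kwisthout [2015] gives lower bounds at large treewidth. None of these concerns bounded interactions on a grid. Hardness results for planar partition functions [Goldberg *et al.*, 2015; Guo and Zhang, 2026] concern relative error, a much stricter requirement than ours. The closest lower bounds we know are those of Marx [2007], who shows that the exponent $1/\varepsilon$ is essentially optimal for planar optimization problems such as independent set. They leave open everything between $1/\varepsilon$ and $1/\varepsilon^2$.

**Our Contributions.** We close this gap up to polylogarithmic factors for binary pairwise grid models with couplings in $[-\beta,\beta]$ and arbitrary fields. The table gives the exponent of the worst-case running time, up to factors polylogarithmic in $1/\varepsilon$. Its lower bounds assume the randomized Exponential Time Hypothesis.

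| Log value, to error $\varepsilon$ per variable | $0<\beta\le\beta_c$ | $\beta>\beta_c$ |
|---|---|---|
| MMAP optimum | $1/\varepsilon$ | $1/\varepsilon^2$ |
| Bound with $K=\lceil\varepsilon^{-a}\rceil$ replicates, rational $a\in(0,1]$ | at most $1/\varepsilon$ | $K/\varepsilon$ |

Above $\beta_c$, plain variable elimination on blocks of the augmented model is therefore nearly optimal, whatever search, sampling or pruning is allowed. At or below $\beta_c$, replicates need not be paid for in the exponent.

The lower bound rests on a construction in which each row and column of the grid sums over spot checks of a MAP configuration. This stores nearly one clause per site while producing a gap nearly proportional to the side length. The algorithm cuts the grid along overlapping strips that have the same area at every scale.

## 2 BACKGROUND

A *$\beta$-grid model* has $N$ spins $\sigma_v\in\{\pm1\}$ on a rectangle of $\mathbb Z^2$, and weight

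$$f(\sigma)=\exp\Big(\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_v g_v\sigma_v\Big),\qquad |J_{uv}|\le\beta .$$

The first sum is over grid edges. The couplings $J$ and fields $g$ are rational. Of the spins, $n$ are MAX variables and the rest are SUM variables. For a MAX configuration $x$, let $\pi(x)$ be the sum of $f$ over the SUM variables. The augmented model with $K$ replicates has partition function $\sum_x\pi(x)^K$. We write

$$\Phi_K=\frac1K\ln\sum_x\pi(x)^K,\qquad \Phi_\infty=\ln\max_x\pi(x).$$

The inequality underlying MDIS then reads

$$\Phi_\infty\le\Phi_K\le\Phi_\infty+\frac{n\ln2}{K}.\tag{1}$$

**Definition 1 ($\varepsilon$-estimate).** *An $\varepsilon$-estimate of $\Phi_K$ is a number within $\varepsilon N$ of it. A randomized algorithm must return one with probability at least $2/3$.*

We take $1/\varepsilon\ge2$ to be an integer. Running times omit a factor polynomial in the input length. Constants $c,C>0$ may depend on $\beta$ and may change between occurrences.

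### 2.1 CUTTING AND REPLICATING

Cut the grid into blocks of side at most $b=\lceil8\beta/\varepsilon\rceil$. This deletes at most $2N/b$ edges, and so changes every $\ln\pi(x)$ by at most $\varepsilon N/4$. Afterwards $\Phi_K$ is additive over blocks. By (1), replacing $K$ by $K'=\min(K,4/\varepsilon)$ costs at most another $\varepsilon N/4$. Each augmented block is a grid with at most $2^{K'}$ states per site. Eliminating it row by row gives an $\varepsilon$-estimate of $\Phi_K$, for any $K\le\infty$, in time

$$\exp\big(O(\varepsilon^{-1}\min(K,\varepsilon^{-1}))\big).\tag{2}$$

### 2.2 KNOWN RESULTS

The randomized Exponential Time Hypothesis (rETH) rules out bounded-error algorithms that decide 3SAT with $m_0$ clauses in time $2^{o(m_0)}$ [Impagliazzo *et al.*, 2001]. We also use four published results. Here $\langle\cdot\rangle$ denotes expectation and $\sigma_A=\prod_{v\in A}\sigma_v$.

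**(F1)** There are constants $\gamma,\Delta,c_0>0$ and a polynomial-time map from 3CNFs with $m_0$ clauses to 3CNFs with $m$ clauses, where $m_0\le m=O(m_0\log^{c_0}m_0)$ and each variable occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment falsifies at least $\gamma m$ output clauses [Dinur, 2007; Papadimitriou and Yannakakis, 1991].

**(F2)** With nonnegative couplings and fields, $\langle\sigma_A\rangle$ is nonnegative and nondecreasing in each of them (Griffiths' inequalities; see Friedli and Velenik [2017]).

**(F3)** With uniform nonnegative coupling below $\beta_c$, zero field and plus boundary, the mean spin at the center of a box of radius $d$ is at most $Ce^{-cd}$ [Aizenman *et al.*, 1987].

**(F4)** In the random-cluster representation of the model at $\beta_c$, the probability of an open crossing of a rectangle of bounded aspect ratio is bounded away from $1$, uniformly in its size and boundary condition [Duminil-Copin *et al.*, 2011].

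### 2.3 COMPARISON WITH A FERROMAGNET

For nonnegative couplings, the next lemma is the inequality of Ding *et al.* [2023]. We need arbitrary signs, so we give a version of their induction that covers this case.

**Lemma 1.** *On any finite graph, if $|g_v-g'_v|\le2h_v$ for all $v$, then for every vertex $o$,*

$$|\langle\sigma_o\rangle_{J,g}-\langle\sigma_o\rangle_{J,g'}|\le2\langle\sigma_o\rangle_{|J|,h}.$$

*Proof.* We induct on the number of vertices, and then on the size of the support of $h$. The case $h=0$ is trivial. Otherwise pick $v$ with $h_v>0$. By symmetry we may assume $\eta=(g_v-g'_v)/2\in[0,h_v]$.

Let $\alpha,\alpha',\theta_0$ be the values of $\operatorname{artanh}\langle\sigma_v\rangle$ in the models $(J,g)$, $(J,g')$, $(|J|,h)$ after the field at $v$ is reset to zero. Put $\theta=(\alpha-\alpha')/2$. Give $v$ the common field $-(\alpha+\alpha')/2$ in the first two models. The induction hypothesis at $v$ then yields $|\theta|\le\theta_0$. If $v=o$, the difference in the lemma is at most $2\tanh|\theta+\eta|\le2\tanh(\theta_0+h_v)$, as required.

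Suppose $v\ne o$. Let $P=\Pr_g[\sigma_v=-1]$ and $P'=\Pr_{g'}[\sigma_v=1]$. The odds $\omega=1/P-1$ and $\omega'=1/P'-1$ have product $e^{4(\theta+\eta)}$. By continuity, some $\rho\in[1,1/\max(P,P'))$ satisfies

$$\Big(\frac1{\rho P}-1\Big)\Big(\frac1{\rho P'}-1\Big)=e^{4\theta}.\tag{3}$$

With $u=\rho-1<\min(\omega,\omega')$, this gives $\rho^2e^{4\theta}=(\omega-u)(\omega'-u)\le(\sqrt{\omega\omega'}-u)^2$. Hence

$$\rho\le\frac{1+e^{2(\theta+\eta)}}{1+e^{2\theta}}\le\frac{1+e^{2(\theta_0+h_v)}}{1+e^{2\theta_0}}=:\rho_0 .$$

Equation (3) says that one common field at $v$ produces the probabilities $\rho P$ and $\rho P'$ in the two models. Each original distribution is therefore a mixture. With weight $1/\rho$ it has this common field at $v$. Otherwise $\sigma_v$ is pinned, to $+1$ in the first model and to $-1$ in the second.

Let $M_0\le M_\infty$ be the means of $\sigma_o$ in $(|J|,h)$ with $h_v$ reset to $0$ and $\infty$; their order follows from (F2). Apply the induction hypothesis to both parts of the mixture, absorbing a pinned $v$ into the fields of its neighbors. Half the difference is then at most

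$$\frac{M_0}{\rho}+\Big(1-\frac1\rho\Big)M_\infty\le\frac{M_0}{\rho_0}+\Big(1-\frac1{\rho_0}\Big)M_\infty=\langle\sigma_o\rangle_{|J|,h}.\qquad\square$$

**Lemma 2.** *Let $Z(g)$ be the partition function with couplings $J$ and fields $g$. For any field vectors $p,q$,*

$$\Big|\ln\frac{Z(g+p+q)\,Z(g)}{Z(g+p)\,Z(g+q)}\Big|\le4\operatorname{artanh}\langle\sigma_o\sigma_{o'}\rangle_+ .$$

*The expectation is in the zero-field model with couplings $|J|$ and two new spins $o,o'$, joined to each $v$ with couplings $|p_v|/2$ and $|q_v|/2$ respectively.*

*Proof.* Add the terms $p_v\sigma_v(1+\sigma_o)/2$ and $q_v\sigma_v(1+\sigma_{o'})/2$ to the original exponent. Summing out the original spins leaves a two-spin model with some coupling $j$, and the left side equals $4|j|$. Add a field at $o$ that cancels its effective field. The conditional mean of $\sigma_o$ given $\sigma_{o'}=\pm1$ is then $\pm\tanh j$. Lemma 1 with $h=|q|/2$ gives $|\tanh j|\le\langle\sigma_o\sigma_{o'}\rangle_+$. $\square$

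## 3 OUR LOWER BOUND

We encode a formula $\varphi$ from (F1), with $m$ clauses, in three steps. We first arrange it so that all consistency checks run along rows and columns. We then realize the checks in a grid model with polylogarithmic couplings. Finally we reduce the couplings to any $\beta>\beta_c$.

### 3.1 ROW AND COLUMN TESTS

Fix an integer $L$ with $\sqrt m\le L\le m$, and let $D=\lceil m/L\rceil\le L$. Place the clauses in distinct cells of an $L\times L$ array, at most $D$ per row. Each such cell stores its own copy of the variables of its clause. Connect the copies of each variable by a directed chain of equalities. There are at most $3m$ equalities.

We route them as in a three-stage switching network [Clos, 1953]. Regard an equality from row $i$ to row $i'$ as an edge $(i,i')$ of a bipartite multigraph. Its degrees are at most $3D$, so by König's theorem it splits into $3D$ matchings. Divide these into matchings with at most $D$ edges each. At most $3m/D+3D\le6L$ pieces result, and we assign at most six to each column.

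If an equality from row $i$ to row $i'$ is assigned to column $j$, store new relay bits in cells $(i,j)$ and $(i',j)$. Replace the equality by three equalities through these relays, called *links*. They belong to row $i$, column $j$ and row $i'$ respectively. Every *line* (row or column) now has at most $6D$ links. Every cell stores $O(1)$ bits and contains $O(1)$ link ends. There are at most $9m$ stored bits in total.

For an assignment $x$ of the stored bits, let $b_\ell(x)$ count the violated links of line $\ell$. Let $v(x)$ count the clauses falsified by their own copies. If $\varphi$ is satisfiable, some $x$ makes all these numbers zero. Otherwise every $x$ satisfies

$$v(x)+\sum_\ell b_\ell(x)\ge\gamma m/\Delta.\tag{4}$$

To see this, give each variable the value of its first copy. A falsified clause is either counted by $v(x)$ or contains a variable whose chain has a violated link. Each violated link accounts for at most $\Delta$ clauses.

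Choose $k$ with $6D\le2^k<12D$, and give the links of each line distinct $k$-bit names. A *test* of a line consists of a $k$-bit name and one further bit. It *passes* if the name is unused, or if both ends of the named link equal that bit. The number of passing tests of line $\ell$ is

$$W_\ell-b_\ell(x),\qquad\text{where } W_\ell=2^{k+1}-\#\{\text{links of }\ell\}\in[1,24D].$$

Stored bits will be maximized over, and tests will be summed over. Define

$$W=\prod_\ell W_\ell,\qquad G=\frac{\gamma m}{24\Delta D}\ge\frac{\gamma L}{48\Delta}.$$

**Example.** Let $m=L^2$. The array holds one clause per cell, and each line carries only $O(\log L)$ test bits. If a constant fraction of the links is violated, the number of passing choices of all tests falls from $W$ to $We^{-\Omega(L)}$. Maximizing over tests would reveal nothing, since each line could choose a test that passes.

### 3.2 A GRID MODEL FOR THE TESTS

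We build the model from tiles of constant size. In this subsection spins are written as bits.

**Lemma 3.** *There is an odd constant $b_0$ with the following property. For every relation on four bits there is a polynomial on the bits of a $b_0\times b_0$ grid, with integer coefficients and nonnegative values, whose only nonlinear terms are products along grid edges. An assignment of the four side midpoints (ports) has exactly one extension of value zero if it lies in the relation, and none otherwise.*

*Proof.* Draw a NAND circuit for the relation inside a square, with its inputs at the side midpoints. Remove crossings with the planar NAND crossover [Goldschlager, 1977]. On any sufficiently fine grid, the wires can be represented by disjoint trees of grid vertices, with the input trees containing the ports and the trees at each gate pairwise adjacent.

For a gate with inputs $u,v$ and output $1-z$, use the standard penalty $uv-2uz-2vz+3z$. It is zero when $z=uv$ and positive otherwise. Place each product on an edge between the corresponding trees. Also penalize output $0$, and value $1$ at unused vertices. Finally, put $C(y-y')^2$ on every tree edge, where the integer $C$ exceeds the sum of the absolute values of all other coefficients.

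The total is positive whenever some tree is nonconstant. Otherwise it is nonnegative, and vanishes exactly on the accepting evaluation. There are finitely many relations, so one $b_0$ serves for all. $\square$

Each cell must check its own clause, if it has one. It must also check that each link end it contains equals the test bit whenever that link is named. These conditions form a CNF with $O(1)$ clauses in the stored bits, the row test and the column test. We lay out this CNF as a square array of tiles, of side $O(\log m)$:

- Each variable has a column of tiles, in which the top and bottom ports are equal.
- Each clause has a row of tiles. The right port of a tile is the OR of its left port and the clause's literal, if any, on the column being crossed. The row starts with $0$ and must end with $1$.
- Each bit of the row test also has a row of tiles with equal left and right ports. This row is tied to the bit's column where they meet.
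- A frame of tiles passes the row test to horizontally adjacent cells and the column test to vertically adjacent cells, at the same positions in every cell. All other outward ports and all unused tracks are fixed to $0$.

Join facing ports $y,y'$ of adjacent tiles by the penalty $(y-y')^2$. Call the tile polynomials and these penalties *terms*, and let $E$ be their sum over the array. For each stored bit, declare one port on its column to be a MAX variable. All other bits are SUM variables.

Each cell has $\nu=O(\log^2m)$ bits. Set $B=2(\nu+1+2\lceil\ln L\rceil)$, and give each configuration weight $e^{-BE}$. Let $\pi_0(x)$ be the resulting marginal. Up to a known factor, this is a grid model with $N_0=\nu L^2$ spins whose couplings and fields are $O(\log^2m)$.

A violated term costs far less than the gap $G$ that we want. The analysis must therefore allow many violations.

**Lemma 4.** *If $\varphi$ is satisfiable, then $\max_x\pi_0(x)\ge W$. Otherwise $\max_x\pi_0(x)\le We^{1-G}$.*

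*Proof.* In the satisfiable case, some $x$ has $W$ extensions with $E=0$.

Suppose $\varphi$ is unsatisfiable, and fix $x$. Call a cell *faulty* if some term involving one of its bits is positive. A nonfaulty cell satisfies its CNF, and its configuration is determined by its stored bits and its two tests. If $\mathcal F$ is the set of faulty cells, then $|\mathcal F|\ge v(x)$. Also $E\ge|\mathcal F|/2$, since each term touches at most two cells.

We count extensions of $x$ with a given $\mathcal F$. The faulty cells have at most $2^{\nu|\mathcal F|}$ configurations. On a line meeting $\mathcal F$, every maximal run of nonfaulty cells borders a faulty cell, whose ports determine the test along that run. A line avoiding $\mathcal F$ carries a single passing test. The count is thus at most $2^{\nu|\mathcal F|}$ times

$$\prod_{\ell\cap\mathcal F=\emptyset}(W_\ell-b_\ell(x))\le W\exp\Big(-\sum_\ell\frac{b_\ell(x)}{24D}+\frac{|\mathcal F|}2\Big)\le We^{-G+|\mathcal F|}.$$

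The first inequality holds because at most $2|\mathcal F|$ lines meet $\mathcal F$, each with $b_\ell\le6D$. The second uses (4) and $v(x)\le|\mathcal F|$. Summing over $\mathcal F$ gives

$$\pi_0(x)\le We^{-G}\big(1+2^\nu e^{1-B/2}\big)^{L^2}\le We^{-G}(1+L^{-2})^{L^2}\le We^{1-G}.\qquad\square$$

### 3.3 REDUCING THE COUPLINGS

Fix $\beta>\beta_c$. By decreasing it slightly we may assume that it is rational. We replace each spin by a ferromagnetic box whose two phases represent the two spin values. This method is due to Sly [2010], and Goldberg *et al.* [2015] used it with planar lattice gadgets. We derive the estimate needed here from Kramers–Wannier duality.

**Lemma 5.** *Consider an $s\times s$ box with uniform coupling $\beta$, zero field and free boundary. Let $U$ be a set of at least two boundary vertices, pairwise at distance at least $2r+2$ along the boundary cycle. There are numbers $\mu_u\in[1/C,C]$ such that every $A\subseteq U$ of even size satisfies*

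$$\Big|\ln\langle\sigma_A\rangle-\sum_{u\in A}\ln\mu_u\Big|\le Cse^{-cr}.$$

*They can be computed with $2^{O(s^2)}$ arithmetic operations.*

*Proof.* Define $\beta^*$ by $e^{-2\beta^*}=\tanh\beta$, so that $\beta^*<\beta_c$. Put a spin on each inner face, with coupling $\beta^*$ between adjacent faces. Give each boundary edge $e$ a value $\tau_e\in\{-1,0,1\}$, which exerts the field $\beta^*\tau_e$ on its face. Let $\Psi(\tau)$ be the log partition function of this dual model. By symmetry, $\Psi(-\tau)=\Psi(\tau)$.

Let $\tau^A$ be a $\pm1$ vector that changes sign exactly at the vertices of $A$. Map a face configuration to the set of edges whose two sides disagree, with $\tau^A_e$ serving as the outer side of $e$. This is a bijection onto the edge sets whose odd-degree vertices are exactly $A$, and each disagreement has weight $e^{-2\beta^*}=\tanh\beta$. Comparing with the expansion of $\prod_{uv}(1+\sigma_u\sigma_v\tanh\beta)$ gives

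$$\ln\langle\sigma_A\rangle=\Psi(\tau^A)-\Psi(\mathbf 1).\tag{5}$$

Let $I_e(\tau)$ be $\Psi(\tau)$ minus its value when $\tau_e$ is reset to zero. Suppose that $\tau,\tau'$ agree at $e$ and differ only at distance at least $d$ from $e$ along the cycle. We claim that

$$|I_e(\tau)-I_e(\tau')|\le Ce^{-cd}.\tag{6}$$

Apply Lemma 2, with $p$ the field from $e$ and $q$ the change in the other fields. The spin $o$ is attached only to the face of $e$. The spin $o'$ is attached only to faces at $\ell_\infty$ distance at least $d/2-2$ from that face. By (F2) and (F3), $\langle\sigma_o\sigma_{o'}\rangle_+\le\tanh(\beta^*/2)\min(1,Ce^{-cd})$, which proves (6).

Order the boundary edges. The *window* of $e$ is the path of $2r+1$ boundary edges centered at $e$. Define $\psi_e(\tau)$ by evaluating $I_e$ after zeroing all entries that come later than $e$ or lie outside its window. Telescoping and (6) give

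$$\Big|\Psi(\tau)-\Psi(0)-\sum_e\psi_e(\tau)\Big|\le Cse^{-cr}.\tag{7}$$

Each $\psi_e$ is even and depends only on the window. A window has at most one vertex of $U$ in its interior. If $u$ is such a vertex, let $\tau^{e,u}$ equal $+1$ on the side of $u$ containing $e$, and $-1$ on the other side. Set

$$\ln\mu_u=\sum_e\big(\psi_e(\tau^{e,u})-\psi_e(\mathbf 1)\big),$$

where the sum is over windows with $u$ in their interior. By (6), the summands decay exponentially in the distance from $e$ to $u$, so $|\ln\mu_u|\le C$. On each window, $\tau^A$ equals $\pm\tau^{e,u}$ if some $u\in A$ is interior, and $\pm\mathbf 1$ otherwise. The lemma now follows from (5) and (7). $\square$

**Lemma 6.** *In time $2^{O(\log^8m)}$ one can construct a number $\kappa$ and a $\beta$-grid model, with $N=O(L^2\log^{10}m)$ and $n=O(m\log^2m)$, such that*

$$\big|\Phi_\infty-\kappa-\ln\max_x\pi_0(x)\big|\le3 .$$

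*Proof.* Let $\zeta=\min(1/2,\tanh(\beta)/C)$, with $C$ from Lemma 5, and let $\lambda=(1-\zeta)/(1+\zeta)$. Choose $t=\Theta(\log^2m)$ so that $\lambda^t\le1/N_0$ and $t\operatorname{artanh}\zeta^2$ bounds the absolute values of all couplings and fields of Section 3.2. Then choose $r=O(t)$ so that, with $s=(3t+1)(2r+2)$, the error in Lemma 5 is at most $\delta=3^{-12t}/(10N_0)$. Thus $s=O(\log^4m)$.

Replace each original spin by an $s\times s$ box, with a corridor of width one to its right and below it. Each side of the box has $3t$ *terminals*, at positions $2r+2,\,2(2r+2),\dots$, divided into three groups of $t$.

To *attach* terminal $u$ to an adjacent corridor spin $\xi_u$ with strength $z_u\in[-\zeta,\zeta]$, give their edge the coupling $\operatorname{artanh}(z_u/\mu_u)$. This coupling lies in $[-\beta,\beta]$. We also allow the constant $\xi_u=1$, in which case the coupling becomes a field. Unused terminals have $z_u=0$.

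Fix the corridor spins and sum over one box. Odd correlations vanish, so the result is a known constant times

$$\sum_{|A|\text{ even}}\langle\sigma_A\rangle\prod_{u\in A}\frac{z_u\xi_u}{\mu_u}.$$

By Lemma 5, this differs by at most $2\delta(3/2)^{12t}$ from

$$\sum_{|A|\text{ even}}\prod_{u\in A}z_u\xi_u=\frac12\sum_{y=\pm1}\prod_u(1+z_u\xi_uy)\ \ge\ 2^{-12t}.$$

The relative error is at most $1/(5N_0)$. We may therefore replace every box by a single SUM spin $y$, changing every marginal by a factor between $1/e$ and $e$. It remains to choose the attachments.

*Couplings.* Between adjacent boxes, attach the facing terminals of the first group to the $t$ corridor SUM spins between them. Summing out one such spin gives $2(1+z_uz_{u'}yy')$. Together they realize any coupling of absolute value at most $t\operatorname{artanh}\zeta^2$.

*Fields.* Attach the second group on the right side to the constant $1$. This realizes any field of absolute value at most $t\operatorname{artanh}\zeta$.

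*MAX variables.* For each original MAX spin, attach the third group on its right side, with strength $\zeta$, to $t$ corridor spins. Declare these corridor spins MAX. If $j$ of them equal $+1$, then after division by $(1+\zeta)^t$ they give weights $\lambda^{t-j}$ and $\lambda^j$ to $y=+1$ and $y=-1$. Either weight can be made $1$, and their sum is at most $1+\lambda^t$. Up to a known factor, the new optimum thus lies between $\max\pi_0$ and $(1+\lambda^t)^{N_0}\max\pi_0\le e\max\pi_0$.

All remaining corridor spins are isolated SUM variables. Let $\kappa$ be the logarithm of the product of the known factors. Rounding $\kappa$, and rounding the parameters toward zero to precision $1/(10N)$, adds an error of at most $1$. $\square$

### 3.4 THE RUNNING-TIME BOUND

Fix a rational $a\in(0,1]$, let $m$ be large, and choose

$$L=\lceil m^{1/(1+a)}\log^2m\rceil,\qquad 1/\varepsilon=\lceil CL\log^{10}m\rceil .$$

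For a sufficiently large constant $C$, the model of Lemma 6 has $\varepsilon N\le G/4$. For any $K\ge\varepsilon^{-a}$, inequality (1) gives

$$0\le\Phi_K-\Phi_\infty=O\Big(\frac{m\log^2m}{L^a}\Big)=O\Big(\frac{L}{\log^{2a}m}\Big)=o(G).$$

By Lemmas 4 and 6, an $\varepsilon$-estimate of $\Phi_K$ exceeds $\kappa+\ln W-G/2$ exactly when $\varphi$ is satisfiable. Moreover $\log(1/\varepsilon)=\Theta(\log m_0)$, and

$$\varepsilon^{-(1+a)}=O(m\log^{24}m)=O(m_0\log^{c_0+24}m_0).$$

The construction itself takes time $2^{o(m_0)}$. We have proved the following theorem, with $c_1=c_0+25$.

**Theorem 1.** *Assume rETH. Fix $\beta>\beta_c$, a rational $a\in(0,1]$, and any function $K=K(\varepsilon)\in\mathbb N\cup\{\infty\}$ with $K\ge\varepsilon^{-a}$. No randomized algorithm computes $\varepsilon$-estimates of $\Phi_K$ for all $\beta$-grid models and all $\varepsilon$ in time*

$$\exp\big(O(\varepsilon^{-(1+a)}/\log^{c_1}\varepsilon^{-1})\big).$$

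Taking $K=\lceil\varepsilon^{-a}\rceil$ shows that (2) is nearly optimal for the augmented model. Taking $K=\infty$ and $a=1$ does the same for MMAP.

**Remarks on Theorem 1.**

1) Finite-sample bounds are covered. Suppose an algorithm's upper and lower bounds are each valid with probability $0.9$, and their ratio is at most $e^{\varepsilon N}$ with probability $0.9$. The logarithm of either bound is then an $\varepsilon$-estimate with probability $0.7$. Thus the theorem applies to MDIS with any number of replicates, heuristic or pruning rule.

2) The theorem remains true with a unit-cost oracle for $\pi(x)$. On our instances, elimination answers each such query in time $2^{O(\sqrt N)}=2^{o(m_0)}$.

3) Padding with isolated spins makes exactly 10% of the variables MAX, while changing $N$ by a constant factor. On such models, achieving the ratio $|\mathcal X_{\rm M}|^{1/K}$ by any method requires an exponent of $K^2$, up to polylogarithmic factors.

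## 4 OUR ALGORITHM

We now let $\beta\le\beta_c$. Assigning the MAX variables on a cut does not separate the problem, because the SUM variables still connect its two sides. We show that a strip separates the problem approximately, and then search recursively over strips.

### 4.1 DECOUPLING ACROSS A STRIP

For a rectangle $R$, let $F_R(x)$ be the value of $\ln\pi(x)$ in the model induced on $R$. It depends only on the MAX variables in $R$.

**Lemma 7.** *Let $R$ have $\ell$ rows, and let $S$ consist of $r\ge2$ consecutive columns of $R$. Let $R_1$ be $S$ together with everything to its left, and $R_2$ be $S$ together with everything to its right. For all $x$,*

$$|F_R(x)-F_{R_1}(x)-F_{R_2}(x)+F_S(x)|\le C(1+\ell/r).$$

*Proof.* Fix $x$. Assignments $u,u'$ of the SUM variables to the left and right of $S$ exert fields $p_u,q_{u'}$ on the SUM variables in its two outer columns. Write $Z(g)=e^{F_S}$. For suitable positive weights $w_u,w'_{u'}$,

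$$e^{F_R}=\sum_{u,u'}w_uw'_{u'}Z(g+p_u+q_{u'}),$$

$$e^{F_{R_1}}=\sum_uw_uZ(g+p_u),\qquad e^{F_{R_2}}=\sum_{u'}w'_{u'}Z(g+q_{u'}).$$

It therefore suffices to bound the ratio in Lemma 2 uniformly in $u,u'$.

Let $d=r-1$ and $k=\max(2,\lceil\ell/d\rceil)$. Enlarge the comparison model to the full strip $[0,d]\times[0,kd]$, with all couplings $\beta_c$. Join $o$ and $o'$ to its left and right sides by infinite couplings. By (F2), these changes can only increase $\langle\sigma_o\sigma_{o'}\rangle_+$. That correlation now equals the probability of an open left–right crossing in the critical random-cluster model, with the two sides separately wired (see Grimmett [2006]).

Consider the following decreasing events:

- there is no left–right crossing of $[0,d]\times[jd,(j+2)d]$, for $0\le j\le k-2$;
- there is no top–bottom crossing of $[0,d]\times[jd,(j+1)d]$, for $1\le j\le k-2$.

By (F4) and the domain Markov property, each has probability at least a constant $c\in(0,1)$. By the FKG inequality, they all occur with probability at least $c^{2k}$. Their dual paths then join into a top–bottom dual crossing of the strip, which excludes an open left–right crossing. The bound in Lemma 2 is thus at most $4\operatorname{artanh}(1-c^{2k})=O(k)=O(1+\ell/r)$. $\square$

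### 4.2 SEARCH OVER STRIPS

Cut the grid into blocks of side at most $b$ as in Section 2.1. Let $M=\lceil C_1\varepsilon^{-1}\ln\varepsilon^{-1}\rceil\ge b$, for a large constant $C_1$.

We decompose each block recursively. A rectangle of area at most $8M$ is a leaf. A larger rectangle $R$, with shorter side $\ell$, is split across its longer side by a central strip $S$ of width $r=\lfloor M/\ell\rfloor+1$. Thus $r\ge2$ and $M<|S|\le2M$. The children $R_1,R_2$ are those of Lemma 7. Define

$$\widetilde F_R=F_R\ \text{ at leaves},\qquad \widetilde F_R=\widetilde F_{R_1}+\widetilde F_{R_2}-F_S\ \text{ otherwise}.$$

This is an inclusion–exclusion approximation in the manner of Kikuchi [1951]. Alg. 1 evaluates it by depth-first AND/OR search. The symbol $\bigoplus$ denotes $\frac1K\ln\sum\exp(K\,\cdot)$ if $K\le4/\varepsilon$, and the maximum otherwise.

**Algorithm 1** Search over Strips

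```
VALUE(R):
    if |R| ≤ 8M
        return ⊕ of F_R over the unassigned MAX variables in R.
    else
        Split R into R1, R2 along its central strip S.
        return ⊕ of VALUE(R1) + VALUE(R2) − F_S
               over the unassigned MAX variables in S.
    end if

Output the sum of VALUE(R) over all blocks R.
```

Since $R_1\cap R_2=S$, the two recursive calls share no unassigned variable. The value returned for a block $R_0$ is therefore exactly $\bigoplus_x\widetilde F_{R_0}(x)$.

**Depth.** Each child of $R$ has area at least $|R|/2$ and at most $(|R|+|S|+\ell)/2\le\frac{11}{16}|R|$. The depth is thus $O(\log b)=O(\log\varepsilon^{-1})$, with a constant independent of $C_1$.

**Error.** By Lemma 7, splitting $R$ contributes an error of at most $C(1+\ell^2/M)\le2C|R|/M$. To control the overlaps, observe that

$$(|R_1|-2M)+(|R_2|-2M)\le|R|-2M,$$

and that both terms on the left are positive. A rectangle that is split also satisfies $|R|\le\frac43(|R|-2M)$. Hence the rectangles split at any one depth have total area at most $\frac43N$. Uniformly in $x$, the total error from strips is $O(N\log\varepsilon^{-1}/M)$. This is at most $\varepsilon N/4$ when $C_1$ is large enough.

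Cutting into blocks adds at most $\varepsilon N/4$. By (1), so does using the maximum when $K>4/\varepsilon$. Since $\bigoplus$ is $1$-Lipschitz in the supremum norm, polynomially many bits of precision keep rounding errors below the remaining $\varepsilon N/4$.

**Cost.** Each call does $2^{O(M)}$ work by enumeration and makes $2^{O(M)}$ recursive calls. The time per block is $2^{O(M\log\varepsilon^{-1})}$, and only the current search path is stored.

**Optimality.** A standard argument in the spirit of Marx [2007] gives a nearly matching bound for any $\beta>0$. Lay out the whole formula $\varphi$ as a single cell of Section 3.2, without tests, using $N=O(m^2)$ spins. Declare all of them MAX, and use the weight $e^{-cE}$, with $c$ small enough that the couplings are at most $\beta$ in absolute value.

If $\varphi$ is satisfiable, then $\min E=0$. In any configuration, at most $2E$ tiles touch a positive term. Read an assignment from the columns that avoid these tiles. A clause is satisfied if its row and the columns of its variables all avoid them, so at most $2E(1+\Delta)$ clauses are falsified. For unsatisfiable $\varphi$ this forces $\min E=\Omega(m)$. An $\varepsilon$-estimate with a suitable $1/\varepsilon=\Theta(m)$ therefore decides $\varphi$.

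Together, these arguments prove our second theorem.

**Theorem 2.** *Let $0<\beta\le\beta_c$. For every $K\in\mathbb N\cup\{\infty\}$, Alg. 1 deterministically computes an $\varepsilon$-estimate of $\Phi_K$ on $\beta$-grid models in time*

$$\exp\big(O(\varepsilon^{-1}\log^2\varepsilon^{-1})\big),$$

*using space polynomial in the input length and $1/\varepsilon$. Under rETH, no randomized algorithm does so for $K=\infty$ in time $\exp(O(\varepsilon^{-1}/\log^{c_1}\varepsilon^{-1}))$.*

For $K=\infty$, the maximizing choices also give a configuration $x$ with $\ln\pi(x)\ge\Phi_\infty-2\varepsilon N$, because the error bounds above hold uniformly in $x$.

## 5 CONCLUSION

Under rETH, we have determined the exponent of approximate MMAP on binary pairwise grids, up to polylogarithmic factors, for every positive bound on the couplings. It jumps from $1/\varepsilon$ to $1/\varepsilon^2$ as the bound passes $\beta_c$. Above that point, the trade-off offered by replication is nearly the best possible, even for probabilistic bounds. The lower bounds are worst-case statements and place the MAX variables adversarially. Whether they persist when the MAX variables are chosen at random, as in common benchmarks, remains open.
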